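# Round-Robin Sampling of Low-Rank, DCT Compact Sensor Data with Asymptotically Minimax Loss

Claude

*Autonomous unpublished manuscript*

This paper determines asymptotically how much of a sensor data matrix can be recovered exactly, in the worst case, from low-rankness and DCT compactness alone. There are $n$ signals, each supported on the first $k$ DCT coefficients, and together they have rank at most $r$. The sensors wake up one at a time and send $d$ consecutive readings each, which requires at least $nd$ time slots. For $d\ge 3r$ and noiseless data, a deterministic algorithm with polynomially many exact arithmetic operations recovers all but at most $2rk/(d-3r+1)$ signals of every such matrix. No incoherence or genericity is assumed. Conversely, every scheme that takes $d$ fixed linear measurements per sensor fails on at least $\min\{n,2r\lfloor (k-1)/d\rfloor\}$ signals of some such matrix. The minimax loss is therefore $(2+o(1))rk/d$ when $r\ll d\ll k$ and $n\ge 2rk/d$. If at most $b$ sensors report arbitrary values, with $b$ known, at most $r(2k+3b)/(d-3r+1)$ of the other signals are lost. A variant tolerates bounded noise, with an amplification factor that is exponentially large.

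## 1. Introduction

A node in a wireless sensor network spends much of its energy on transmission. Matrix completion schemes therefore send a few readings and let the sink infer the rest [1–3]. Yi, Wan, Bao, and Yao [1] observed that sensor data have two features: the data matrix is nearly of low rank, and each signal is concentrated on its first few Discrete Cosine Transform (DCT) coefficients. Their algorithm, DRMC, uses both. In their experiments it works with about three readings per sensor, although each signal is modeled by $k=10$ coefficients.

Their error bound does not cover this regime. It rests on Assumption 7 of [1], which requires an operator $\mathcal I-\mathcal A$ to contract uniformly outside the kernel of $\mathcal A$. If one sensor sends fewer than $k$ readings, some nonzero compact signal vanishes at its sampling times. The kernel is then nonzero, and the assumption fails by continuity. This leaves open what the two features guarantee together when neither suffices alone.

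We study the question for a *round-robin* schedule, in which each sensor wakes up once and sends $d$ consecutive readings. No two sensors are observed at the same time, so low-rankness alone determines no missing entry. For $d<k$, compactness alone determines no signal. Together, they determine almost every signal once $d\ge 4r$ and the total number of readings is a large multiple of $rk$.

The contributions are listed below. The recovery results assume at least $nd$ time slots. Items (i)–(iii) concern exactly low-rank, exactly compact data and exact arithmetic.

- (i) For $d\ge3r$, a deterministic polynomial-time algorithm recovers all but $2rk/(d-3r+1)$ signals of every matrix in the model. It does not need to know $r$ (Theorem 9).
- (ii) No scheme with $d$ fixed linear measurements per sensor can guarantee a loss below $\min\{n,2r\lfloor(k-1)/d\rfloor\}$, whatever its computing power. Thus (i) has the optimal leading constant when $r\ll d\ll k$ and $n\ge 2rk/d$. Moreover, for $k\ge2r$, a loss bounded independently of $n$ is possible exactly when $d\ge2r$ (Theorem 14 and Corollary 15).
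- (iii) The algorithm tolerates arbitrary faults. One run recovers all but $r(2k+3n)/(d-3r+1)$ members of *every* set of truthful sensors whose compact signals have rank at most $r\le d/3$, whatever the other sensors report (Theorem 9).
- (iv) Without faults and with $r\le d/3$ known, a variant satisfies a noise bound that is uniform over the model, outside $4rk/(d-3r+2)$ sensors (Theorem 13). Its constant is exponentially large. For entry sampling that exempts fewer than $n/4$ sensors, a factor exponential in $k/d$ is unavoidable (Proposition 16).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 puts the two data features in algebraic form. Sections 5, 6, and 7 give the algorithm, its cost, and its guarantees. Section 8 proves the lower bounds, and Section 9 closes with open problems.

## 2. Related Works

**2.1. Matrix Completion.** Candès and Recht [4] proved exact completion of incoherent matrices from random entries. The best rate now known for a $\mu$-incoherent $m\times n$ matrix is $O(\mu r\max(m,n)\log(m+n))$, due to Hariri [5]; Yan et al. [6] also obtain it for square matrices. Xu et al. [7] showed that known subspaces, such as a DCT band, reduce the sample size under incoherence.

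Kelner et al. [8] removed incoherence by asking for only 99% of the rows and columns. They use $\tilde O(\max(m,n)^{1+o(1)}r)$ random entries and succeed with high probability for each fixed matrix. We adopt their goal of partial recovery. Our guarantee holds for all compact low-rank matrices at once, with an explicit schedule and no logarithmic factor.

Chen et al. [9] treat corrupted columns under incoherence and random sampling. They also identify the corrupted columns, which we do not attempt.

**2.2. Sampling of Correlated Signals.** Ahmed and Romberg [10] recover low-rank ensembles of bandlimited signals at a rate within logarithmic factors of the degrees of freedom. They require either dispersion of the signal energy or random analog preprocessing. Column-wise sketching [11, 12] uses random linear measurements of each column, under assumptions on how energy is spread over the columns. These methods are far more stable than the guarantee proved here, but they do not cover every matrix in the model.

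**2.3. Algebraic Decoding.** The closest deterministic result is that of Forbes and Shpilka [13]. They recover every $n\times n$ matrix of rank $r$ from $4nr$ explicit measurements. Their measurements combine different columns, so a single sensor cannot take them.

Two of our tools come from the theory of folded Reed–Solomon codes [14]. Interpolating a linear difference operator through the data is the main step of the list decoder of Guruswami and Wang [15]. Lemmas 3 and 4 adapt the folded Wronskian argument that Guruswami and Kopparty [16] used to construct subspace designs; see also [13]. Robust subspace designs are studied by different methods in [17].

In list decoding, many symbols describe the same polynomial. Here each polynomial supplies only one short burst, and the polynomials are linked only by an unknown subspace. The new steps are to apply the design bound to the *image* of that subspace under the interpolated operator, and to iterate so that each dimension of the subspace is paid for only once.

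## 3. Problem Formulation

There are $n$ sensors and $m$ time slots. Sensor $j$ observes $x_j\in\mathbb R^m$, and $X=[x_1,\dots,x_n]$. As in [1], the orthogonal DCT matrix is

$$D(a,t)=\sqrt{\frac2m}\cos\left[\frac{\pi}{m}\left(a-\frac12\right)\left(t-\frac12\right)\right].\tag{1}$$

Let $\mathcal B_k$ be the span of its first $k$ rows. For $1\le r\le k\le m$, let $\mathcal X(r,k)$ be the set of $m\times n$ matrices of rank at most $r$ with all columns in $\mathcal B_k$.

In Sections 4–7 we assume $nd\le m$, and sensor $j$ reports its readings on the *burst*

$$I_j=\{(j-1)d+1,\dots,jd\}.\tag{2}$$

The condition $nd\le m$ concerns the resolution of the clock. The number of transmissions is $nd$ regardless of $m$.

The sink outputs estimates $\hat x_j$. Sensor $j$ is *lost* if $\hat x_j\ne x_j$. The sink is not required to know which sensors are lost.

**Definition 1.** A set $G$ of sensors is an *$r$-group* if its members report exact readings and their signals span a subspace of $\mathcal B_k$ of dimension at most $r$. The reports of the other sensors are arbitrary.

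## 4. Exploring the Algebraic Features

**4.1. DCT Compactness.** Let $P_L$ be the space of complex polynomials of degree less than $L$. Put $\gamma=e^{\mathrm i\pi/m}$, a root of unity of order $2m$. Extend each signal to $t\in\{1-m,\dots,m\}$ by $x(1-t)=x(t)$. This agrees with the cosine formula (1).

**Lemma 2.** *For each $x\in\mathcal B_k$ there is a unique $f\in P_{2k}$ such that*

$$f(\gamma^t)=e^{\mathrm i\pi(k-1/2)t/m}\,x(t),\qquad 1-m\le t\le m.\tag{3}$$

*The real dimension spanned by a family of signals equals the complex dimension spanned by their polynomials.*

*Proof.* Multiplied by the exponential in (3), the $a$th cosine becomes a combination of $\gamma^{(k+a-1)t}$ and $\gamma^{(k-a)t}$. Both exponents lie in $\{0,\dots,2k-1\}$. Uniqueness holds because the $2m\ge2k$ points $\gamma^t$ are distinct. Finally, (3) rescales coordinates by nonzero numbers, and a real matrix has the same rank over $\mathbb R$ and $\mathbb C$. □

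Each report thus gives values on two bursts, $I_j$ and its mirror image $1-I_j$. These $2n$ bursts are pairwise disjoint modulo $2m$. Let $y_j(t)$ denote the mirrored report multiplied by the exponential in (3). For a member of a group, $y_j(t)=f_j(\gamma^t)$, where $f_j$ corresponds to $x_j$.

For $0\le s\le d$, define

$$T_j(s)=\bigl\{t:\ \{t,\dots,t+s\}\subseteq I_j\ \text{ or }\ \{t,\dots,t+s\}\subseteq 1-I_j\bigr\}.\tag{4}$$

Then $|T_j(s)|=2(d-s)$, and $T_j(0)$ is the set on which $y_j$ is known.

**4.2. Low-Rank Structure.** A space of small dimension can contain signals that vanish on a given burst, but only for a few bursts. To count them, define the Casoratian

$$C[u_1,\dots,u_\rho](z)=\det\bigl(u_i(\gamma^l z)\bigr)_{0\le l<\rho,\ 1\le i\le\rho}.\tag{5}$$

A change of basis multiplies it by the determinant of that change.

**Lemma 3.** *If $L\le2m$ and $u_1,\dots,u_\rho\in P_L$ are linearly independent, with $\rho\ge1$, then their Casoratian is nonzero and has degree less than $\rho L$.*

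*Proof.* Pass to a basis of monic polynomials with distinct degrees $a_1,\dots,a_\rho<L$. The Casoratian has degree at most $\sum_i a_i$. Its coefficient in that degree is the Vandermonde determinant of the distinct numbers $\gamma^{a_i}$. □

**Lemma 4.** *Let $V\subseteq P_L$ have dimension $\rho\ge1$, where $L\le2m$, and let $0\le s\le d-\rho$. The number of sensors $j$ for which some nonzero $v\in V$ satisfies $v(\gamma^t)=0$ for all $t\in T_j(s)$ is less than*

$$\frac{\rho L}{2(d-s-\rho+1)}.\tag{6}$$

*Proof.* Take such a pair $j,v$, and extend $v$ to a basis of $V$. If $t\in T_j(s+\rho-1)$, then $t,\dots,t+\rho-1\in T_j(s)$. The column of (5) belonging to $v$ therefore vanishes at $z=\gamma^t$. So sensor $j$ supplies $2(d-s-\rho+1)$ zeros of the Casoratian of $V$. Different sensors supply different zeros, and Lemma 3 gives the bound. □

## 5. Algorithm

This section presents the Annihilate-and-Peel (AP) algorithm. It has one integer parameter $h\ge k$.

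**5.1. Use of DCT Compactness.** An *operator of order $s$* is a nonzero tuple $Q=(A_0,\dots,A_s)\in P_{2h}^{\,s+1}$. We allow $A_s=0$. It acts on polynomials and on reports by

$$(Qf)(z)=\sum_{l=0}^sA_l(z)f(\gamma^lz),\qquad (Qy_j)(t)=\sum_{l=0}^sA_l(\gamma^t)y_j(t+l),\quad t\in T_j(s).\tag{7}$$

It maps $P_{2k}$ into $P_{2k+2h-1}$, so the image of a compact signal still has low degree. For a member of a group, $(Qy_j)(t)=(Qf_j)(\gamma^t)$.

We say that $Q$ *annihilates* a set $S$ of sensors if $(Qy_j)(t)=0$ for all $j\in S$ and $t\in T_j(s)$. This is a homogeneous linear system with $2h(s+1)$ unknowns and $2|S|(d-s)$ equations. For $s=d$ there are no equations, so an annihilator always exists.

**5.2. Use of Low-Rankness.** If the signals span a space $U$ of small dimension, some operator of small order vanishes on all of $U$, however many sensors there are. The operator that the sink finds need not vanish on $U$. However, $Q(U)$ also has small dimension, and Lemma 4 will force $Qf_j=0$ for most $j$. The sink can then search for $f_j$ in the small space $\ker Q$.

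**5.3. The AP Algorithm.** Call sensor $j$ *resolved by* a subspace $W\subseteq P_{2k}$ if no nonzero $w\in W$ vanishes at all $\gamma^t$ with $t\in T_j(0)$. Each round settles the resolved sensors and continues with the others.

> **Algorithm 1: Annihilate-and-Peel.**
>
> **Input:** the reports $y_1,\dots,y_n$ and integers $h\ge k$.
>
> **Output:** estimates $\hat x_1,\dots,\hat x_n$.
>
> 1. Set $S\leftarrow\{1,\dots,n\}$.
> 2. Find an operator $Q$ of least order that annihilates $S$.
> 3. Compute $W=\{f\in P_{2k}:Qf=0\}$.
> 4. For each $j\in S$ resolved by $W$, let $\hat f_j\in W$ minimize $\sum_{t\in T_j(0)}|\hat f_j(\gamma^t)-y_j(t)|^2$, and remove $j$ from $S$.
> 5. If $S\neq\emptyset$, go to step 2.
> 6. Return $\hat x_j(t)=\operatorname{Re}\bigl[e^{-\mathrm i\pi(k-1/2)t/m}\hat f_j(\gamma^t)\bigr]$ for $1\le t\le m$.

Write $S_i$ for the set at the start of round $i$, and $Q_i,s_i,W_i$ for the operator, order, and kernel of that round. The sets $S_i$ decrease, so $s_1\ge s_2\ge\cdots$.

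**Lemma 5.** *The kernel in $P_{2k}$ of an operator of order $s$ has dimension at most $s$.*

*Proof.* Suppose it contains $s+1$ independent polynomials. Then $(A_0,\dots,A_s)$ is a nontrivial relation over $\mathbb C(z)$ among the rows of their matrix (5). Their Casoratian vanishes identically, contrary to Lemma 3. □

**Proposition 6.** *In every round, $|S_{i+1}|\le s_ik/(d-s_i+1)$ and $|S_{i+1}|<|S_i|$.*

*Proof.* If $W_i=0$, all sensors are resolved. Otherwise $\rho=\dim W_i$ satisfies $1\le\rho\le s_i\le d$. No operator of order $s_i-1$ annihilates $S_i$, so that system has at least as many equations as unknowns:

$$hs_i\le|S_i|(d-s_i+1).$$

Apply Lemma 4 with $V=W_i$, $L=2k$, and $s=0$. Since $k\le h$,

$$|S_{i+1}|<\frac{\rho k}{d-\rho+1}\le\frac{s_ik}{d-s_i+1}\le|S_i|.\qquad\square$$

**Proposition 7.** *If some $r$-group has at least $n-b$ members, then*

$$hs_1<r(k+h)+b(d-s_1+1).\tag{8}$$

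*Proof.* This is clear if $s_1=0$. Otherwise let $U$ be the span of the group's polynomials, and consider tuples of order $s_1-1$. They have $2hs_1$ coefficients. The requirement $Q(U)=0$ imposes at most $r(2k+2h-1)$ linear conditions. Annihilating the remaining sensors imposes at most $2b(d-s_1+1)$ more.

A nonzero solution would annihilate all sensors, contrary to the minimality of $s_1$. Hence $2hs_1\le r(2k+2h-1)+2b(d-s_1+1)$, which gives (8). □

## 6. Complexity Analysis

We count exact arithmetic operations and zero tests, with the required roots of unity given. Put $N=nd+h$. By Proposition 6 there are at most $n$ rounds.

Appending a zero coefficient turns an annihilator of order $s<d$ into one of order $s+1$. We can therefore find $s_1$ by increasing $s$ from zero, and find the later orders by decreasing it. This requires $O(n+d)$ linear systems in total. Minimality gives $hs_1\le nd$, so each system has $O(N)$ equations and unknowns.

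In each round, the kernel and all the least-squares fits cost $O(N^3)$ operations. Including the output step, AP uses

$$O\bigl((n+d)N^3+mnk\bigr)$$

operations. This count does not depend on the singular values of $X$.

## 7. Error Analysis

**7.1. Exact Data.** The algorithm may run for many rounds, and any round may lose sensors. The next proposition shows that a round can do so only by lowering the dimension spanned by the signals that remain recoverable.

**Proposition 8.** *If $s_1+r\le d$, then AP loses at most*

$$\frac{r(k+h)}{d-s_1-r+1}\tag{9}$$

*members of any $r$-group $G$.*

*Proof.* If $k+h>m$, then (9) exceeds $m/d\ge n$, and there is nothing to prove. Assume $k+h\le m$, and define

$$U_0=\operatorname{span}\{f_j:j\in G\},\qquad U_i=U_{i-1}\cap W_i,\qquad \rho_i=\dim Q_i(U_{i-1}).$$

Then $\rho_i=\dim U_{i-1}-\dim U_i$, so $\sum_i\rho_i\le r$.

Say that $j\in G\cap S_i$ is *dropped in round $i$* if $f_j\in U_{i-1}\setminus U_i$. Suppose $j\in G$ is never dropped and is removed in round $i$. By induction, $f_j\in U_i\subseteq W_i$. The polynomial $f_j$ fits the report exactly. Since $j$ is resolved by $W_i$, it is the only element of $W_i$ that does so. Thus $\hat f_j=f_j$, and it suffices to count the dropped sensors.

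If $\rho_i=0$, no sensor is dropped in round $i$. Otherwise, let $j$ be dropped in that round. Then $Q_if_j$ is a nonzero element of $Q_i(U_{i-1})\subseteq P_{2(k+h)}$. It vanishes at $\gamma^t$ for all $t\in T_j(s_i)$, because $Q_i$ annihilates $S_i$. By Lemma 4, the number of such $j$ is less than

$$\frac{\rho_i(k+h)}{d-s_i-\rho_i+1}\le\rho_i\,\frac{k+h}{d-s_1-r+1}.$$

Summing over $i$ proves (9). □

**Theorem 9.** *Assume $nd\le m$ and use the schedule (2).*

*(a) Let $b\ge0$ be an integer and run AP with $h=k+b$. For every $r\le d/3$ and every $r$-group with at least $n-b$ members, the number of lost members is at most*

$$\frac{r(2k+3b)}{d-3r+1}.\tag{10}$$

*In particular, for $d\ge3r$ and exact reports, AP with $h=k$ recovers all but at most $2rk/(d-3r+1)$ columns of every $X\in\mathcal X(r,k)$.*

*(b) For $d\ge2r$ and exact reports, AP with $h=rk$ recovers all but at most $r(r+1)k/(d-2r+1)$ columns of every $X\in\mathcal X(r,k)$.*

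*Proof.* (a) Put $g=d-s_1-r+1$. Substituting $s_1=d+1-r-g$ into (8), and using $k+b=h$, we obtain

$$(h+b)g>h(d+1)-r(k+2h+b)=h(d-3r+1)>0.$$

So $g\ge1$, and Proposition 8 applies. The loss is at most

$$\frac{r(k+h)(h+b)}{h(d-3r+1)}=\frac{r}{d-3r+1}\cdot\frac{(2k+b)(k+2b)}{k+b}\le\frac{r(2k+3b)}{d-3r+1}.$$

(b) With $b=0$ and $h=rk$, inequality (8) gives $s_1\le r$. Apply Proposition 8. □

Taking $b=n$ in part (a) covers all groups of rank at most $d/3$ in a single run. In particular, the truthful sensors need not form a majority.

For most matrices, one further fit removes the loss entirely.

**Corollary 10.** *Let $d\ge3r$, $nd\le m$, and $E=2rk/(d-3r+1)$. Suppose the reports are exact and $X\in\mathcal X(r,k)$ retains rank $r$ after the deletion of any set of at most $E$ columns. Then the estimates made in the first round of AP with $h=k$ are correct and span the column space of $X$.*

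*If $(n-r+1)(d-3r+1)>2rk$, then refitting every report in this span recovers all of $X=F\Gamma$, for Lebesgue almost every $F\in\mathcal B_k^{\,r}$ and $\Gamma\in\mathbb R^{r\times n}$.*

*Proof.* By (8), $s_1\le2r-1$. By the proof of Proposition 8, at most $E$ of the $f_j$ lie outside $W_1$. The others span $U_0$, so $U_0\subseteq W_1$. Every estimate of the first round is therefore correct. Proposition 6 gives $|S_2|\le E$, so these estimates span the column space.

For the second claim, the numerical condition gives $n-\lfloor E\rfloor\ge r$. It is then enough that all $r\times r$ minors of $\Gamma$ be nonzero and that $F$ have rank $r$ on every burst. Each of these conditions fails only on a proper algebraic set. For the condition on $F$, the first $r$ DCT basis vectors are a witness, since a nonzero element of $P_{2r}$ cannot have $2d$ zeros. □

For $n\ge2r$, the choice $d=3r+\lfloor2rk/(n-r+1)\rfloor$ thus recovers almost every matrix completely from at most $3rn+4rk$ entries, provided $m\ge nd$.

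**7.2. Noisy Data.** Suppose now that every reported value is within $\delta$ of the corresponding entry of some $X\in\mathcal X(r,k)$. This covers both measurement noise and deviation from the model. Polynomials and operators carry the Euclidean norm $\|\cdot\|$ of their coefficients.

The *single-pass variant* of AP fixes $h=k$ and $s=2r-1$, and has three steps.

1. Choose a unit operator $Q$ minimizing $\sum_j\sum_{t\in T_j(s)}|(Qy_j)(t)|^2$.
2. Let $W$ be spanned by right singular vectors of $Q:P_{2k}\to P_{4k}$ for its $2r-1$ smallest singular values.
3. Fit every report in $W$ by least squares, and convert as in step 6 of Algorithm 1.

The analysis uses the Mahler measure. For $p=c\prod_i(z-\alpha_i)$ it is $\mathcal M(p)=|c|\prod_i\max(1,|\alpha_i|)$. It is multiplicative and is unchanged by $z\mapsto\gamma z$. With $\|p\|_\infty=\max_{|z|=1}|p(z)|$, it satisfies the standard inequalities [18]

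$$\mathcal M(p)\le\|p\|\le\|p\|_\infty\le2^{\deg p}\mathcal M(p).\tag{11}$$

We also need an interpolation bound. Let $|\zeta|=1$ and $\deg p<K$, and suppose $|p|\le\tau$ at $K$ distinct points of the form $\zeta\gamma^t$. Such points are at least $2/m$ apart, so Lagrange's formula gives

$$\|p\|_\infty\le Km^K\tau.\tag{12}$$

All implied constants below are absolute.

**Lemma 11.** *Assume $4rk<m$. If $u_1,\dots,u_\rho\in P_{4k}$ are orthonormal and $1\le\rho\le2r$, then $\mathcal M(C[u_1,\dots,u_\rho])\ge m^{-O(r^3k)}$.*

*Proof.* Put $K=8rk<2m$. Let $p\ne0$ and $q$ have degree less than $K$, and set $\Delta(z)=p(z)q(\gamma z)-q(z)p(\gamma z)$. We first show that, for some $c\in\mathbb C$,

$$\mathcal M(\Delta)\ge m^{-O(rk)}\,\mathcal M(p)\,\mathcal M(q-cp).\tag{13}$$

By scaling, assume $\mathcal M(p)=1$. There are fewer than $K^2$ points $\gamma^{-t}\alpha/|\alpha|$ with $0\le t<K$ and $\alpha$ a nonzero root of $p$. Choose $\zeta$ on the unit circle at angular distance at least $\pi/K^2$ from all of them, and put $z_t=\zeta\gamma^t$. For $0\le t<K$, every root $\alpha$ of $p$ satisfies

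$$|z_t-\alpha|\ge\max(1,|\alpha|)\sin(\pi/K^2)\ge K^{-2}\max(1,|\alpha|).$$

Hence $K^{-2K}\le|p(z_t)|\le2^K$. Take $c=q(z_0)/p(z_0)$ and sum the identities

$$\frac{q(z_{t+1})}{p(z_{t+1})}-\frac{q(z_t)}{p(z_t)}=\frac{\Delta(z_t)}{p(z_t)p(z_{t+1})}.$$

This gives $|(q-cp)(z_t)|\le2^KK^{4K+1}\|\Delta\|_\infty$ for $0\le t<K$. Now (11) and (12) yield (13).

Write $C_i=C[u_1,\dots,u_i]$ and $C_0=1$. Let $\lambda_i$ be the infimum of $\mathcal M(C_i)/\mathcal M(C_{i-1})$ over all orthonormal families in $P_{4k}$. By (11), $\lambda_1\ge2^{-4k}$.

For $2\le i\le2r$, take $p=C_{i-1}$ and $q=C[u_1,\dots,u_{i-2},u_i]$. The Desnanot–Jacobi determinant identity states that

$$\Delta(z)=C_i(z)\,C_{i-2}(\gamma z).$$

Also $q-cp=C[u_1,\dots,u_{i-2},u_i-cu_{i-1}]$. Its last argument has norm at least one and is orthogonal to the others, so $\mathcal M(q-cp)\ge\lambda_{i-1}\mathcal M(C_{i-2})$.

Substituting into (13) and cancelling $\mathcal M(C_{i-2})$ gives $\lambda_i\ge m^{-O(rk)}\lambda_{i-1}$. Hence $\lambda_i\ge m^{-O(r^2k)}$ for all $i\le2r$. Finally, $\mathcal M(C_\rho)\ge\lambda_1\cdots\lambda_\rho$. □

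**Lemma 12.** *Assume $4rk<m$. There is an absolute constant $c_0$ such that $\eta=m^{-c_0r^3k}$ has the following properties.*

*(a) Let $V\subseteq P_L$ have dimension $\rho$, with $L\le4k$, $1\le\rho\le2r$, and $0\le s\le d-\rho$. For all sensors $j$, with at most (6) exceptions, every $v\in V$ satisfies $\max_{t\in T_j(s)}|v(\gamma^t)|\ge\eta\|v\|$.*

*(b) The pair $Q,W$ of the single-pass variant satisfies $\|Qf\|\ge\eta\operatorname{dist}(f,W)$ for every $f\in P_{2k}$.*

*Proof.* (a) The Casoratian $C$ of an orthonormal basis of $V$ is determined up to a factor of modulus one. For an exceptional sensor $j$, extend a unit vector that violates the inequality to such a basis. Unit elements of $P_L$ have modulus at most $\sqrt L$ on the unit circle. Hadamard's inequality therefore gives

$$|C(\gamma^t)|\le\eta(\rho L)^{\rho/2},\qquad t\in T_j(s+\rho-1).$$

If there were more exceptions than (6), this would hold at $\rho L$ distinct points. Then (12) would give $\mathcal M(C)\le\eta\,m^{O(rk)}$. For large $c_0$ this contradicts Lemma 11.

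(b) Let $u_1,\dots,u_{2r}$ be orthonormal right singular vectors for the $2r$ smallest singular values of $Q$. Let $\sigma$ be the largest of these values and $C$ the Casoratian of the $u_i$. It suffices to show $\sigma\ge\eta$.

Choose $l$ with $\|A_l\|\ge(2r)^{-1/2}$. Replacing row $l$ of (5) by $(Qu_1,\dots,Qu_{2r})$ gives a matrix with determinant $A_lC$. By (11) and Hadamard's inequality,

$$2^{-2k}(2r)^{-1/2}\mathcal M(C)\le\mathcal M(A_lC)\le\sigma(8rk)^r.$$

Lemma 11 now gives $\sigma\ge\eta$ for large $c_0$. □

**Theorem 13.** *Let $d\ge3r$ and $nd\le m$. Suppose every reported value is within $\delta$ of the corresponding entry of $X\in\mathcal X(r,k)$. Then the single-pass variant satisfies*

$$\|\hat x_j-x_j\|_2\le m^{O(r^3k)}\,\delta\tag{14}$$

*for all but at most $4rk/(d-3r+2)$ sensors.*

*Proof.* If $4rk\ge m$, the number of permitted exceptions is at least $n$. So assume $4rk<m$, and let $U$ be the span of the $f_j$.

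Since $4rk>r(4k-1)$, some unit operator of order $s=2r-1$ vanishes on $U$. For any unit operator, the noise changes each of the at most $2m$ residuals $(Qy_j)(t)$ by at most $\delta\sqrt{4rk}\le\delta\sqrt m$. It thus changes the vector of residuals by at most $2m\delta$ in norm. By the minimality of $Q$,

$$|(Qf_j)(\gamma^t)|\le4m\delta\qquad\text{for all }j\text{ and }t\in T_j(s).$$

Apply Lemma 12(a) to $Q(U)\subseteq P_{4k}$, unless this space is zero. Outside at most $2rk/(d-3r+2)$ sensors, $\|Qf_j\|\le4m\delta/\eta$. For these sensors, Lemma 12(b) gives $w_j\in W$ with $\|w_j-f_j\|\le4m\delta/\eta^2$.

Apply Lemma 12(a) again, to $W\subseteq P_{2k}$ with $0$ in place of $s$. This excludes at most $(2r-1)k/(d-2r+2)$ further sensors. Fix a sensor $j$ excluded by neither step.

The values of any $f\in P_{2k}$ at the $2m$ points $\gamma^t$ have Euclidean norm $\sqrt{2m}\,\|f\|$. So the fitting residual of $w_j$ is at most

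$$R=\sqrt{2m}\,(4m\delta/\eta^2+\delta).$$

The residual of $\hat f_j$ is no larger. Hence $\hat f_j-w_j$ has modulus at most $2R$ at the sampled points, and $\|\hat f_j-w_j\|\le2R/\eta$. Since $\|\hat x_j-x_j\|_2\le\sqrt{2m}\,\|\hat f_j-f_j\|$, the bound (14) follows. □

The factor in (14) does not depend on the norm, coherence, or condition number of $X$. It shows that $O(r^3k\log m)$ extra bits per reading suffice for any target accuracy. It is too large to give a useful guarantee at ordinary sensor noise levels.

## 8. Evaluation

We evaluate AP against lower bounds rather than by simulation.

**8.1. Baseline Schemes.** A *local scheme of load $d$* consists of fixed linear maps $\Phi_j:\mathcal B_k\to\mathbb R^d$ and an arbitrary decoder that receives $\Phi_1x_1,\dots,\Phi_nx_n$. This class contains every fixed sampling pattern with at most $d$ entries per sensor. It also contains schemes in which each sensor reads its whole signal and sends $d$ linear combinations.

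Let $E^*$ be the minimum, over these schemes, of the largest number of sensors lost on a matrix in $\mathcal X(r,k)$.

**8.2. Recovery Accuracy.**

**Theorem 14.** *One has $E^*\ge\min\{n,\,2r\lfloor(k-1)/d\rfloor\}$. If $d<2r\le k$, then also $E^*\ge n/2$.*

*Proof.* Put $\kappa=\lfloor(k-1)/d\rfloor$. Distribute $\min\{n,2r\kappa\}$ sensors among disjoint sets $G_1,\dots,G_{2r}$, each of size at most $\kappa$. The sensors in $G_i$ take at most $k-1$ measurements in total. So there is a nonzero $g_i\in\mathcal B_k$ with $\Phi_jg_i=0$ for all $j\in G_i$.

For real $\lambda\ne0$ and $1\le i\le r$, set

$$x_j(\lambda)=\begin{cases}\lambda g_{2i-1}+g_{2i},&j\in G_{2i-1},\\ g_{2i-1}+\lambda^{-1}g_{2i},&j\in G_{2i},\end{cases}\tag{15}$$

and let all other columns be zero. The two vectors in (15) are proportional, so the matrix has rank at most $r$. Its measurements do not depend on $\lambda$, so neither does the decoder's output. Each selected column is an injective function of $\lambda$. For all but finitely many $\lambda$, the output is therefore wrong on every selected sensor.

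Now let $d<2r\le k$. Choose subspaces $U,U'\subseteq\mathcal B_k$ of dimension $r$ with $U\cap U'=0$. Each $\Phi_j$ vanishes on some nonzero vector $x_j-x_j'$ with $x_j\in U$ and $x_j'\in U'$. The matrices $[x_j]$ and $[x_j']$ have the same measurements and differ in every column. The decoder loses at least $n/2$ sensors on one of them. □

**Corollary 15.** *For $d\ge3r$ and every $m\ge k$,*

$$\min\left\{n,\ 2r\left\lfloor\frac{k-1}{d}\right\rfloor\right\}\le E^*\le\frac{2rk}{d-3r+1}.\tag{16}$$

*Thus $E^*=(2+o(1))\,rk/d$ as $d/r\to\infty$ and $k/d\to\infty$ with $n\ge2rk/d$. For fixed $r$, $d$, and $k\ge2r$, the loss $E^*$ stays bounded as $n\to\infty$ if and only if $d\ge2r$. The upper bounds hold with polynomial-time decoding, and with plain round-robin readings whenever $m\ge nd$.*

*Proof.* For $m\ge nd$, combine Theorems 9 and 14. For $m<nd$, each sensor uses its $k$ DCT coefficients to define a compact signal of length $nd$, and sends its burst of that signal. This is a local scheme of load $d$, and Theorem 9 applies to the longer signals. □

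Every vector in $\mathbb R^k$ is the coefficient vector of a compact signal. So Corollary 15 also gives the minimax loss for column-wise sketching of arbitrary $k\times n$ matrices of rank at most $r$.

If the sink were told the column space, Lemma 4 would bound the loss by $rk/(d-r+1)$. Taking the columns $\lambda g_i$ on $G_i$, for $i\le r$, shows that it could still lose $\min\{n,r\kappa\}$ sensors. In the regime of Corollary 15, not knowing the correlation structure therefore costs a factor of two. The same factor appears in spectrum-blind sampling [19].

**8.3. Noise Sensitivity.** Under entry sampling, some exponential amplification is inherent in the model.

**Proposition 16.** *Fix any pattern with at most $d$ entries per sensor, any decoder, and $\delta>0$. There are $X\in\mathcal X(1,k)$ and reports with entrywise error at most $\delta$ such that at least $n/4$ sensors satisfy*

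$$\|\hat x_j-x_j\|_2\ge\frac{\delta}{3}\left(\cosh\frac{(2k-1)\pi}{8d}-1\right).\tag{17}$$

*Proof.* Identify slot $t$ with $\theta_t=\pi(t-1/2)/m$, and divide $[0,\pi)$ into $2d$ equal half-open intervals. One of them contains at most $n/2$ samples. So a set $J$ of at least $n/2$ sensors has no sample in it. Let $\varphi$ be its center and $\alpha=\pi/(4d)$ its half-length. With $\mathsf T$ the Chebyshev polynomial of degree $2k-1$, put

$$u(\theta)=\mathsf T\!\left(\frac{\cos((\theta-\varphi)/2)}{\cos(\alpha/2)}\right)+\mathsf T\!\left(\frac{\cos((\theta+\varphi)/2)}{\cos(\alpha/2)}\right).$$

Since $\mathsf T$ is odd, $u$ is a combination of the functions $\cos((a-1/2)\theta)$ with $1\le a\le k$. Thus $x=(u(\theta_t))_t$ lies in $\mathcal B_k$.

The second term of $u$ has modulus at most one on $[0,\pi]$. So does the first term outside the chosen interval. Using $\sec(\alpha/2)\ge\cosh(\alpha/2)$, Cauchy–Schwarz, and the orthogonality of $D$, we get

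$$\cosh\bigl((2k-1)\alpha/2\bigr)-1\le u(\varphi)\le\sqrt{2k/m}\,\|x\|_2\le\sqrt2\,\|x\|_2.$$

Let $X$ have the column $\delta x/2$ on $J$ and zero elsewhere. All-zero reports are within $\delta$ of the sampled entries of both $X$ and $-X$. For each $j\in J$, the output is at distance at least $\delta\|x\|_2/2$ from one of the two candidate columns. The same sign serves for at least half of $J$. □

**8.4. Energy Consumption.** Suppose at most a fraction $\varepsilon<1/2$ of the sensors may be lost, and $k\ge2r$. For exact data, and with at least $nd$ slots, Theorem 9 shows that

$$d=3r+\left\lfloor\frac{2rk}{\varepsilon n}\right\rfloor$$

readings per sensor suffice. By Theorem 14, every local scheme needs both $d\ge2r$ and $d>2r(k-1)/(\varepsilon n+2r)$. When $\varepsilon n\ge r$, the number of readings per sensor is therefore optimal up to an absolute constant. Each sensor also wakes up for sensing only once and performs no encoding.

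## 9. Conclusion

For exact data and a sufficiently fine clock, low-rankness and DCT compactness guarantee the recovery of all but $2rk/(d-3r+1)$ signals from one burst of $d\ge3r$ readings per sensor. The decoder is deterministic and uses only linear algebra. Its loss is asymptotically minimax when $r\ll d\ll k$ and $n\ge2rk/d$, and its guarantee degrades linearly with the number of faulty sensors.

Three problems remain open. The first is to attain the same loss efficiently from plain readings when $m$ is much smaller than $nd$. The second is to attain it under the independent random sampling of [1]. The third is to close the gap between (14) and (17), and to find natural conditions on the signals under which the noise amplification is only polynomial.

## Summary of Notations

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of sensors and time slots |
| $k$, $r$ | Number of DCT coefficients and rank bound |
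| $d$ | Readings per sensor |
| $b$ | Bound on the number of sensors outside a group |
| $h$ | Degree parameter of the operators |
| $\mathcal B_k$, $\mathcal X(r,k)$ | Compact signals and compact low-rank matrices |
| $P_L$ | Complex polynomials of degree less than $L$ |
| $\gamma$ | The root of unity $e^{\mathrm i\pi/m}$ |
| $T_j(s)$ | Starting points of windows of length $s+1$ for sensor $j$ |
| $C[\cdot]$, $\mathcal M$ | Casoratian and Mahler measure |
| $E^*$ | Minimax number of lost sensors |

## References

[1] K. Yi, J. Wan, T. Bao, and L. Yao, "A DCT regularized matrix completion algorithm for energy efficient data gathering in wireless sensor networks," *International Journal of Distributed Sensor Networks*, 2015.

[2] J. Cheng, Q. Ye, H. Jiang, D. Wang, and C. Wang, "STCDG: an efficient data gathering algorithm based on matrix completion for wireless sensor networks," *IEEE Transactions on Wireless Communications*, vol. 12, no. 2, pp. 850–861, 2013.

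[3] L. Kong, M. Xia, X.-Y. Liu et al., "Data loss and reconstruction in wireless sensor networks," *IEEE Transactions on Parallel and Distributed Systems*, vol. 25, no. 11, pp. 2818–2828, 2014.

[4] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, no. 6, pp. 717–772, 2009.

[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[6] H. Yan, Y. Cao, Y. Tong et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[7] M. Xu, R. Jin, and Z.-H. Zhou, "Speedup matrix completion with side information: application to multi-label learning," in *Advances in Neural Information Processing Systems*, 2013.

[8] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661, 2023.

[9] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi, "Matrix completion with column manipulation: near-optimal sample-robustness-rank tradeoffs," arXiv:1102.2254.

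[10] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654.

[11] R. S. Srinivasa, K. Lee, M. Junge, and J. Romberg, "Decentralized sketching of low rank matrices," in *Advances in Neural Information Processing Systems*, 2019.

[12] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Transactions on Information Theory*, vol. 69, 2023.

[13] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," in *Proceedings of the ACM Symposium on Theory of Computing*, 2012; arXiv:1111.0663.

[14] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: error-correction with optimal redundancy," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[15] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Transactions on Information Theory*, vol. 59, 2013.

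[16] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[17] S. Apers, R. Edenhofer, B. Mathieu-Bloise, and P. Mukhopadhyay, "Robust subspace designs and the power of a unique small quantum witness," arXiv:2610.06302, 2026.

[18] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, pp. 98–100, 1960.

[19] M. Mishali and Y. C. Eldar, "Blind multi-band signal reconstruction: compressed sensing for analog signals," arXiv:0709.1563.
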